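# Rigidity of Self-Consistent Classifiers and Its Consequences for Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminative model restricts the shape of decision boundaries and seems to say little about probabilities. One can extract probabilities from it by retraining at every prevalence and recording where the labels switch. Because each prevalence receives its own weights, this looks like a nonparametric procedure, and for two classes it is one. We prove that for $K\ge3$ classes it is parametric. Take any real-analytic architecture with $N$ bounded weights, and consider monotone families of pairwise classifiers whose boundaries are regular and cross transversally. The families that obey the law of total probability form a set of Hausdorff dimension at most $KN^2$, whatever the dimension of the input. Linear classifiers for three classes in the plane attain this bound, and the exponent $2$ is optimal. Moreover, inherent uncertainty can be estimated from $m$ samples per class at the optimal rate $m^{-1/2}$, uniformly over prevalences and compact sets of inputs, even where there are no training data. Model-form error enters additively. With two classes, no estimator does better than $m^{-1/3}$. The same rigidity shows that, for almost every data distribution, minimizing the prevalence-weighted 0–1 loss does not produce a self-consistent family of this kind.

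## 1. Introduction

Uncertainty quantification (UQ) for a classifier requires knowing what the classifier assumes about the data. For a generative model the assumptions are written down in advance. For a discriminative model they are hidden in the architecture. Patrone and Kearsley [1] approach this problem by treating a classifier as a function of both the input and the prevalence. If its labels are monotone in the prevalence, the switching points define density ratios $\hat R_{j,k}$. These have a probabilistic interpretation only if they are *self-consistent*, meaning that $\hat R_{i,j}\hat R_{j,k}=\hat R_{i,k}$. On this basis, Ref. [1] argues that choosing a hypothesis set amounts to choosing a family of distributions for regression. That argument leaves three questions open: (i) how large is the family; (ii) how much data is needed to identify a member; and (iii) how often does training produce one?

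The difficulty is that an architecture with $N$ weights constrains each decision boundary separately. The weights may depend on the prevalence in an arbitrary way, so the unknown is a collection of curves in weight space. Self-consistency is a nonlinear functional equation for these curves. The weights of a neural network are also not identifiable, so the equation is singular.

This paper answers the three questions for every smooth architecture, assuming that the boundaries for different pairs of classes cross transversally. Each answer changes between two classes and three.

First, with $K\ge3$ classes the self-consistent families have dimension at most $KN^2$ (Theorem 2). With two classes the dimension is infinite. Thus a multiclass architecture contains a parametric probability model, although no likelihood or link function was specified.

Second, the density ratios can then be estimated at the rate $m^{-1/2}$ in the supremum norm (Theorem 3). The training data need only cover one small ball. With two classes the error is at least of order $m^{-1/3}$.

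Third, exact self-consistency is exceptional. An arbitrarily small random perturbation of the data prevents it with probability one (Theorem 4). With two classes it can survive all small smooth perturbations.

All three results rest on one inequality, which bounds the distance between two nearly self-consistent families by their distance at finitely many points (Theorem 1). The architecture controls how the difference of two families varies *along* a decision boundary, but it gives no control *across* boundaries. A third class supplies the missing direction, since crossing one boundary can be achieved by moving along another.

Some history helps to place these results. Estimating probabilities from reweighted classifiers was studied in Refs. [2–4], where much of its appeal is that it avoids a parametric probability model. Pairwise coupling [5] reconciles inconsistent ratios one input at a time. For two classes and parallel hyperplanes, our setting is the monotone single-index model, whose $m^{-1/3}$ rate is known [6].

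In geometric language, the boundaries of a self-consistent three-class family in the plane form a *hexagonal web* [7]. Graf and Sauer [8] classified hexagonal webs of straight lines. Later work treats other particular curves, such as geodesics [9] and circles [10]. We know of no earlier dimension bound or stability estimate for an arbitrary analytic family of boundaries, nor of the statistical consequences. Our proofs borrow Bernstein inequalities for analytic families [11], Hyers' doubling argument [12], and the stratification of a non-identifiable model, as used for example by Sontag [13].

Section 2 sets up the problem, and Sec. 3 develops the tools. Section 4 states and proves the main results. Section 5 gives examples showing sharpness, and Sec. 6 discusses limitations and open directions.

### 1.1 On Notation

- The input space $\Gamma\subset\mathbb R^n$, $n\ge2$, is bounded, open and connected. We fix a closed ball $B$ and a compact set $\Gamma_0$ with $B\subset\Gamma_0\subset\Gamma$.
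- For a collection of functions $f=(f_{j,k})_{j<k}$, we write $\|f\|_S=\max_{j<k}\sup_S|f_{j,k}|$. A prime on $f$ or $\varphi$ marks a second function.
- A *leaf* of a function is one of its level sets.
- A subset of $B$ is *$h$-dense* if every point of $B$ is within distance $h$ of it.
- Unless stated otherwise, constants depend only on the hypothesis set, the sets named above, $K$, and the bound $L$ introduced below. Subscripts indicate further dependence. We write $a\asymp b$ for $a/C\le b\le Ca$.

## 2. Global View of Hypothesis Sets as Probability Models

### 2.1 Overview: what does an architecture assume?

**Definition 1.** Let $\Theta\subset\mathbb R^N$ be compact. Let $F(r,\theta)$ be real-analytic near $\overline\Gamma\times\Theta$, with $\nabla_rF\ne0$ at every zero of $F$ in $\overline\Gamma\times\Theta$. Put $Z_\theta=\{r\in\Gamma:F(r,\theta)=0\}$. A **smooth hypothesis set with $N$ weights** is a collection $\mathcal H$ of binary classifiers, each locally constant off some $Z_\theta$.

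Typically $F$ is a difference of two scores. The definition covers polynomial classifiers and networks of any depth with sigmoid, tanh, softplus or GELU activations, restricted to bounded weights for which $|F|+|\nabla_rF|\ge c>0$. Identifiability is not required. Since $\Theta$ may be disconnected, different pairs of classes may use different architectures.

Following Ref. [1], take one binary classifier for each pair $j<k$ and each prevalence ratio $q_j/q_k=e^t$. Monotonicity means that there is a function $f_{j,k}=\log\hat R_{j,k}$ such that this classifier returns $k$ where $f_{j,k}>t$ and $j$ where $f_{j,k}<t$. When $\nabla f_{j,k}\neq0$, the decision boundaries are the leaves of $f_{j,k}$.

**Definition 2.** Fix $L\ge1$. A function $\varphi\in C^1(\Gamma)$ is **admissible** if each of its leaves lies in some $Z_\theta$ and
$$|\varphi|\le L,\qquad 1/L\le|\nabla\varphi|\le L .$$
Let $\mathcal F_L$ be the set of families $f=(f_{j,k})_{j<k}$ of admissible functions such that
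$$|\nabla f_{1,2}\wedge\nabla f_{2,k}|\ge1/L\quad\text{on }\Gamma,\qquad k=3,\dots,K. \tag{1}$$
The **defect** of a family is
$$\eta(f)=\max_{i<j<k}\ \sup_\Gamma|f_{i,j}+f_{j,k}-f_{i,k}|,$$
with $\eta=0$ when $K=2$. The **self-consistent** families form the sets $\mathcal M_L=\{f\in\mathcal F_L:\eta(f)=0\}$ and $\mathcal M=\bigcup_L\mathcal M_L$.

*Remark.* Condition (1) says that the boundaries cross. Nothing is assumed about how $\theta$ depends on the prevalence, and no second derivatives of $f$ are assumed to exist. We do not use the normalization condition of Ref. [1], since imposing it only shrinks $\mathcal M$.

### 2.2 Consequences for UQ

With $f_{1,1}=0$, the inherent uncertainty at test prevalence $\chi$ is
$$u(r;\chi)=1-\max_k\frac{\chi_ke^{f_{1,k}(r)}}{\sum_j\chi_je^{f_{1,j}(r)}}. \tag{2}$$
Changing each $f_{1,k}(r)$ by at most $\delta$ changes $u(r;\chi)$ by at most $\delta/2$, for every $\chi$. A bound in the supremum norm on $f$ therefore gives pointwise UQ for all test populations at once.

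When $K=2$, composing $f_{1,2}$ with any smooth function of positive derivative preserves its leaves. Hence $\mathcal M$ is either empty or infinite-dimensional. For $K\ge3$, self-consistency clearly restricts this relabeling. Our task is to show that it also restricts the motion of the leaves themselves.

## 3. Basic Mathematical Tools

### 3.1 Comparing Two Decision Boundaries

Inequalities of the following type are known [11]. We include a short proof.

**Lemma 1.** *Let $D'\subset D$ be closed balls, let $\Xi$ be a compact subset of a Euclidean space, and let $g$ be analytic near $D\times\Xi$. There is a constant $C$ such that*
$$\sup_D|\nabla_xg(\cdot,\xi)|\le C\sup_{D'}|g(\cdot,\xi)|\qquad\text{for all }\xi\in\Xi .$$

*Proof.* Enlarge $\Xi$ to a finite union of closed cubes. The set
$$S=\{(\xi,x,\sigma)\in\Xi\times D\times(0,1]:\ |g(y,\xi)|<\sigma|\nabla_xg(x,\xi)|\text{ for all }y\in D'\}$$
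is subanalytic. If the claim fails, $S$ has a limit point with $\sigma=0$.

The curve selection lemma says that every limit point of a subanalytic set is the value at $\tau=0$ of an analytic arc lying in the set for $\tau>0$ [14]. Along such an arc, $g(\cdot,\xi(\tau))$ is not identically zero. Thus $g(y,\xi(\tau))=\tau^j\tilde g(y,\tau)$, with $\tilde g$ analytic and $\tilde g(\cdot,0)\not\equiv0$. Divide the inequality defining $S$ by $\tau^j$ and let $\tau\to0$. This gives $\tilde g(\cdot,0)=0$ on $D'$, contradicting the identity theorem. ∎

**Lemma 2 (Control Along a Leaf).** *For each compact $\Gamma_1\subset\Gamma$ there is $\rho_1>0$ with the following property. Let $\varphi,\varphi'$ be admissible, $e=\varphi'-\varphi$, $p\in\Gamma_1$ and $0<\rho\le\rho_1$. If $|r-p|\le\rho_1$ and $\varphi(r)=\varphi(p)$, then*
$$|e(r)-e(p)|\le C_\rho\,|r-p|\sup_{B(p,\rho)}|e| .$$

*Proof.* For $p\in\Gamma_1\cap Z_\theta$, consider the closed cylinder centered at $p$, with axis normal to $Z_\theta$ and with radius and half-height $\rho_0$. By compactness and the implicit function theorem, a single small $\rho_0$ ensures the following:

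- the cylinder lies in $\Gamma$;
- the axial derivative of $F(\cdot,\theta)$ is bounded away from zero on it;
- $Z_\theta$ meets it in a graph $\{\gamma(x):|x|\le\rho_0\}$ of slope at most $1/2$ over the tangent plane.

Call this graph the *sheet* at $p$. The map $\gamma$ is jointly analytic in $x$, $p$, $\theta$ and the orthonormal frame used to define it.

Choose $\theta$ so that $Z_\theta$ contains the leaf of $\varphi$ through $p$. The leaf is a hypersurface, so its intersection with the sheet is both open and closed in the sheet. Hence it contains the sheet. With $\rho_1=\rho_0/(1+L^2)$, we claim that
$$|\varphi(r)-\varphi(p)|\asymp|F(r,\theta)|\qquad\text{for all }|r-p|\le\rho_1. \tag{3}$$
Indeed, moving axially from $r$ reaches the sheet within distance $C|F(r,\theta)|$. Conversely, following $\pm\nabla\varphi$ from $r$ reaches the leaf within distance $L|\varphi(r)-\varphi(p)|$, without leaving the cylinder.

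Now let $Z_{\theta'}$ contain the leaf of $\varphi'$ through $p$, and put $g(x)=F(\gamma(x),\theta')$. Then $g(0)=0$. On the sheet, $e-e(p)=\varphi'-\varphi'(p)$. So (3), applied to $\varphi'$, gives
$$|g(x)|\asymp|e(\gamma(x))-e(p)|\qquad\text{when }|\gamma(x)-p|\le\rho_1 .$$
Apply Lemma 1 with balls of radii $\rho/2$ and $\rho_0$, and with $\xi$ consisting of $p,\theta,\theta'$ and the frame. It yields $|\nabla g|\le C_\rho\sup_{B(p,\rho)}|e|$. The point $r$ of the statement equals $\gamma(x)$ for some $|x|\le|r-p|$, and the result follows. ∎

The next lemma lets us use log density ratios as coordinates. Write $Q_a=[-a,a]^n$.

**Lemma 3.** *Let $f\in\mathcal F_L$, $k\ge3$ and $p\in\Gamma_0$. Put $s=f_{2,k}-f_{2,k}(p)$ and $t=f_{1,2}-f_{1,2}(p)$. Let $z\in\mathbb R^{n-2}$ be the component of $r-p$ orthogonal to both gradients at $p$. There is $R>0$ such that $(s,t,z)$ is a bi-Lipschitz map from a neighborhood of $p$ onto $Q_{2R}$. Both $R$ and the Lipschitz constants are independent of $f$ and $p$.*

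*Proof.* The tangent planes of leaves of admissible functions are equicontinuous on compact sets. Otherwise there are admissible $\varphi_i$ and pairs of points, tending to a common limit, at which the tangent planes differ by a fixed angle. Along a subsequence the two weight vectors converge, and the limiting hypersurfaces cross transversally. The two sheets then cross transversally for large $i$. This is impossible, because both are orthogonal to $\nabla\varphi_i$ at a common point.

On a sufficiently small ball of uniform radius, the directions of $\nabla s$ and $\nabla t$ are therefore as close as we wish to their directions $\nu_1,\nu_2$ at $p$. Integrating along a segment with displacement $d$ gives
$$\Delta s=\lambda_1\,\nu_1\cdot d+o(1)|d|,\qquad\Delta t=\lambda_2\,\nu_2\cdot d+o(1)|d|,$$
where $\lambda_1,\lambda_2\in[1/L,L]$ and $o(1)$ tends uniformly to zero with the radius. Since $|\nu_1\wedge\nu_2|\ge L^{-3}$, the map is uniformly bi-Lipschitz. It is also open, so its image contains a cube of uniform size. ∎

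### 3.2 Determining a Boundary from $N$ Points

This subsection is needed only for the count $KN^2$. We first remove redundant weights.

**Definition 3.** A **chart** is a family of graphs
$$G(r,a):=r_l-g(\bar r,a)=0,\qquad\bar r\in D,\quad a\in A .$$
Here $\bar r$ is $r$ without its $l$th coordinate, $D$ is a closed box, and $A\subset\mathbb R^\kappa$ is a closed cube with $\kappa\le N$. We require that $g$ be analytic near $D\times A$ and that $g(x_j,a)=a_j$ for some fixed $x_1,\dots,x_\kappa\in D$. The chart **carries** $\varphi$ on an open set $U$ if $G(r,a(\varphi(r)))=0$ on $U$ for some continuous function $a$ with values in $A$.

By analyticity, different graphs of a chart share no open piece. Likewise, the functions $\partial_{a_i}g(\cdot,a)$ are linearly independent on every open subset of $D$.

**Lemma 4.** *There is a countable list of charts, depending only on the hypothesis set, with the following property. For every admissible $\varphi$, every nonempty open subset of $\Gamma$ contains a ball on which one of these charts carries $\varphi$.*

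*Proof.* Locally in $(r,\theta)$, the sets $Z_\theta$ form an analytic family of graphs $g(\cdot,\theta)$, with $\theta$ in an open box. Countably many such families suffice. We show, by induction on the number of parameters, that each is covered by countably many charts.

Let $\kappa$ be the maximum over $\theta$ of the dimension spanned by the functions $\partial_{\theta_i}g(\cdot,\theta)$. Choose $x_1,\dots,x_\kappa$ so that some $\kappa\times\kappa$ Jacobian minor of $E(\theta)=(g(x_j,\theta))_j$ is not identically zero. Where the minor is nonzero, $dE$ and $d_\theta g$ have the same kernel. There $g$ factors locally through $E$, which gives a chart.

At each zero of the minor, one of its derivatives (possibly the minor itself) vanishes with nonzero gradient. The remaining parameters therefore lie on countably many analytic hypersurfaces, to which the induction hypothesis applies.

Now take local $C^1$ coordinates $(t,y)$ with $t=\varphi$. For each $t$, there is a closed rational ball $Y$ such that $\{t\}\times Y$ lies in a graph of some chart. For fixed $Y$ and a fixed chart, the set of such $t$ is closed, because $A$ is compact. By Baire's theorem, one of these sets contains an interval. On that interval $a(t)$ is unique and has closed graph, so it is continuous. ∎

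Suppose a chart carries $\varphi$ on $U$, and let $U'\subset U$ be a closed ball. We call points $p_1,\dots,p_\kappa$ of $S=\{\varphi=t\}\cap U'$ a **determining set** if the matrix $[\partial_{a_i}G(p_j,a(t))]$ is invertible. Every leaf meeting the interior of $U'$ has one.

**Lemma 5.** *In this setting the following hold, with constants that may depend on $\varphi$ and on the chosen points.*

*I. If $\{p_j\}$ is a determining set of $S$, then*
$$\sup_S|\varphi'-\varphi|\le C\max_j|\varphi'(p_j)-\varphi(p_j)|$$
*for all admissible $\varphi'$ that are carried on $U$ by the same chart and are uniformly close enough to $\varphi$ on $U$.*

*II. Let $\psi$ be $C^1$, with $\nabla\psi\wedge\nabla\varphi\ne0$. There is a dense open set of $p\in U'$ with the following property. For every $t$ near $\varphi(p)$ and any $N$ distinct values near $\psi(p)$, the leaf $\{\varphi=t\}$ has a determining set on which $\psi$ takes only those values.*

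*Proof.* I. Let $a'(t)$ be the parameter of the leaf $\{\varphi'=t\}$. The argument for (3) gives $|\varphi'-\varphi|\asymp|G(\cdot,a'(t))|$ on $S$. As $\varphi'\to\varphi$, every limit point of $a'(t)$ therefore defines a graph containing $S$, so $a'(t)\to a(t)$. Invertibility of the matrix now gives
$$|a'(t)-a(t)|\le C\max_j|G(p_j,a'(t))| .$$
Finally, $|G(\cdot,a'(t))|\le C|a'(t)-a(t)|$ on $S$.

II. Openness is clear. For density, take any small piece of a leaf, with parameter $a$. Choose in it a determining set on which $\psi$ has distinct values. Join these points by a $C^1$ arc in the leaf along which $\psi$ has positive derivative. Approximate the projection of this arc to $D$, in $C^1$, by a polynomial arc $x(\tau)$.

The analytic functions $\partial_{a_i}g(x(\tau),a)$ remain linearly independent, so their Wronskian is nonzero at some $\tau_0$. By Rolle's theorem and continuity, for $\tilde a$ near $a$, no nontrivial combination of the $\partial_{a_i}g(x(\tau),\tilde a)$ has $\kappa$ zeros near $\tau_0$. Thus, when this short arc is lifted to a nearby leaf, any $\kappa$ of its points form a determining set. Let $p$ be the point of the original leaf above $x(\tau_0)$. The lifted arcs meet every level of $\psi$ near $\psi(p)$, which proves the claim. ∎

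## 4. Rigidity in the Multiclass Setting

### 4.1 Finitely Many Values Determine a Self-Consistent Family

We begin with two estimates. The first spreads a bound from one ball to the rest of the input space. The second bounds the oscillation of a difference by its size.

**Proposition 1.** *Let $K\ge3$ and $f,f'\in\mathcal F_L$. Put $e=f'-f$ and $\eta=\eta(f)+\eta(f')$. Then*
$$\|e\|_{\Gamma_0}\le C(\|e\|_B+\eta), \tag{4}$$
$$|e_{j,k}(r)-e_{j,k}(p)|\le C\big(|r-p|^{1/2}\|e\|_B+\eta\big),\qquad r,p\in\Gamma_0. \tag{5}$$

*Proof.* Since $e_{j,k}=e_{1,k}-e_{1,j}+O(\eta)$, it suffices to treat each triple of classes $(1,2,k)$. Since $e$ is bounded, we may assume that $\eta$ is small. We may also enlarge $\Gamma_0$ to make it connected.

Fix $p\in\Gamma_0$ and use the coordinates $x=(s,t,z)$ of Lemma 3. Decrease $R$ so that the coordinate neighborhoods lie in a fixed compact set $\Gamma_1$ and have diameter at most $\rho_1/2$. Put
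$$(e_1,e_2,e_3)=(e_{2,k},\ e_{1,2},\ e_{2,k}+e_{1,2}),\qquad(\ell_1,\ell_2,\ell_3)=(s,\ t,\ s+t),$$
and write $|e|=\max_i|e_i|$. For $x,y\in Q_R$ and $0<\rho\le R$, we have
$$\ell_i(x)=\ell_i(y)\quad\Longrightarrow\quad|e_i(y)-e_i(x)|\le C_\rho\Big(|x-y|\sup_{x+Q_\rho}|e|+\eta\Big). \tag{6}$$
For $i=1,2$ this is Lemma 2. For $i=3$, the values of $f_{1,k}$ at $x$ and $y$ differ by at most $2\eta$. Moving $y$ by $O(\eta)$ puts both points on one leaf of $f_{1,k}$. We then apply Lemma 2 and use $|e_{1,k}-e_3|\le\eta$.

*Proof of (4).* Fix $\rho\le R$ and put $\delta=\sup_{Q_\rho}|e|+\eta$. Say that a width $a$ is *reached* if
$$|e_i|\le C_{\rho,a}\,\delta\quad\text{on }Q_R\cap\{|\ell_i|\le a\},\qquad i=1,2,3 .$$
By (6), the width $\rho/2$ is reached.

Suppose $a\le R/2$ is reached, and let $\{i,j,l\}=\{1,2,3\}$. Any two of $e_1,e_2,e_3$ determine the third. Hence $|e|\le C_{\rho,a}\delta$ on
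$$\Pi=Q_R\cap\{|\ell_i|\le a,\ |\ell_j|\le a\}.$$
Given $y\in Q_R$ with $|\ell_l(y)|\le3a/2$, choose $x$ with $z=0$ such that $\ell_l(x)=\ell_l(y)$ and $|\ell_i(x)|,|\ell_j(x)|\le3a/4$. Then $x+Q_{a/8}\subset\Pi$, and (6) bounds $e_l(y)$. So $3a/2$ is reached.

After finitely many steps we obtain
$$\sup_{Q_{R/2}}|e|\le C_\rho\Big(\sup_{Q_\rho}|e|+\eta\Big).$$
Thus a bound on an arbitrarily small ball about $p$ extends to a ball of fixed radius. A finite chain of such balls, starting at the center of $B$, gives (4).

*Proof of (5).* Let $M=\sup_{Q_{2R}}|e|$, and define
$$\alpha(s)=e_1(s,0,0)-e_1(0),\qquad\beta(t)=e_2(0,t,0)-e_2(0).$$
By (6) with $\rho=R$, for $x=(s,t,z)\in Q_R$,
$$e_1(x)-e_1(0)=\alpha(s)+O(M|x|+\eta),\qquad e_2(x)-e_2(0)=\beta(t)+O(M|x|+\eta). \tag{7}$$
Apply (6) with $i=3$ to the points $(s,0,0)$ and $(0,s,0)$, and then to $(2s,0,0)$ and $(s,s,0)$. For $|s|\le R/2$ this gives
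$$\alpha(s)=\beta(s)+O(M|s|+\eta),\qquad\alpha(2s)=\alpha(s)+\beta(s)+O(M|s|+\eta).$$
Consequently,
$$|\alpha(s)|\le\tfrac12|\alpha(2s)|+C(M|s|+\eta).$$
Iterate this $j$ times, where $R/2<2^j|s|\le R$. We find
$$|\alpha(s)|\le2^{1-j}M+CjM|s|+2C\eta=O(M|s|^{1/2}+\eta),$$
and the same bound follows for $\beta$. By (4) for a larger compact set, $M\le C(\|e\|_B+\eta)$. Equation (7) now proves (5) for $r$ near $p$. For distant points, (5) follows from (4). ∎

**Theorem 1 (Rigidity).** *Let $K\ge3$. There are $h,C>0$ with the following property. Let $f,f'\in\mathcal F_L$ and $\delta\ge0$. Suppose that, for each $k\ge2$, the inequality $|f'_{1,k}-f_{1,k}|\le\delta$ holds on some $h$-dense subset of $B$. Then*
$$\|f'-f\|_{\Gamma_0}\le C\big(\delta+\eta(f)+\eta(f')\big).$$
*In particular, evaluation at finitely many points of $B$ is a bi-Lipschitz embedding of $(\mathcal M_L,\|\cdot\|_{\Gamma_0})$ into a Euclidean space.*

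*Proof.* By (5) and the relation $e_{j,k}=e_{1,k}-e_{1,j}+O(\eta)$,
$$\|e\|_B\le2\delta+C\big(h^{1/2}\|e\|_B+\eta\big).$$
Choose $h$ with $Ch^{1/2}\le1/2$, absorb the middle term, and apply (4). ∎

### 4.2 Counting the Parameters

The number of points in Theorem 1 is not explicit. We now show that, locally, $KN$ decision boundaries determine all the others.

**Theorem 2 (Dimension).** *Let $K\ge3$, and let the hypothesis set have $N$ weights. Then $(\mathcal M,\|\cdot\|_{\Gamma_0})$ is a countable union of sets, each bi-Lipschitz equivalent to a bounded subset of $\mathbb R^{KN^2}$. In particular, its Hausdorff dimension is at most $KN^2$.*

*Proof.* Apply Lemma 4 to each $f_{j,k}$ in turn. This divides $\mathcal M$ into countably many pieces. A piece is specified by an integer $L$, a rational ball $U\subset B$, and, for each pair of classes, a chart carrying $f_{j,k}$ on $U$.

Fix a piece, a member $f$, and a closed ball $U'\subset U$. All leaves below are taken inside $U'$, and constants may depend on $f$. For each $k\ge3$, any two of $f_{1,2},f_{2,k},f_{1,k}$ have independent gradients. Choose an interior point $p$ of $U'$ at which Lemma 5.II holds for all these ordered pairs. Let it hold for all values within $R'$ of the values at $p$.

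Fix $k\geq3$ and define $s,t$ as in Lemma 3. For a spacing $\sigma$ much smaller than $R'/N$, consider
$$\mathsf S_i=\{s=i\sigma\},\qquad\mathsf T_j=\{t=j\sigma\},\qquad\mathsf W_l=\{s+t=l\sigma\}.$$
These are leaves of $f_{2,k}$, $f_{1,2}$ and $f_{1,k}$, respectively. As *seeds* we take $\mathsf T_1,\dots,\mathsf T_{2N}$, which do not depend on $k$, and $\mathsf S_1,\dots,\mathsf S_N$ for each $k$. There are $2N+(K-2)N=KN$ seeds. Choose a determining set on each, for a total of at most $KN^2$ points.

For $f'$ in the same piece, let $\delta$ be the largest absolute value at these points of the corresponding component of $f'-f$. Call a leaf *controlled* if its component of $f'-f$ is $O(\delta)$ on it, for all $f'$ in the piece sufficiently close to $f$. The seeds are controlled by Lemma 5.I.

Where two controlled leaves of different types meet, self-consistency bounds the third component too. Lemma 5 therefore gives a rule: **a leaf is controlled if it contains $N$ distinct intersections of controlled leaves of the other two types.**

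Suppose $\mathsf S_{i+1},\dots,\mathsf S_{i+N}$ are controlled. We apply the rule three times.

- For $i+N+1\le l\le i+2N+1$, the leaf $\mathsf W_l$ contains $\mathsf S_{i+j}\cap\mathsf T_{l-i-j}$ for $j=1,\dots,N$. Here $1\le l-i-j\le2N$, so $\mathsf W_l$ is controlled.
- The leaf $\mathsf S_{i+N+1}$ contains $\mathsf T_j\cap\mathsf W_{i+N+1+j}$ for $j=1,\dots,N$, so it is controlled.
- The leaf $\mathsf S_i$ contains $\mathsf T_j\cap\mathsf W_{i+j}$ for $j=N+1,\dots,2N$, so it is controlled.

The window of controlled leaves thus moves in both directions. By induction, all $\mathsf S_i$ and $\mathsf W_l$ with $|i|\sigma,|l|\sigma\le R'/2$ are controlled. Each $\mathsf T_j$ with $|j|\sigma\le R'/4$ contains $\mathsf S_i\cap\mathsf W_{i+j}$ for $i=1,\dots,N$, so it is controlled as well.

The controlled leaves of each $f_{1,k}$, $k\geq2$, are $O(\sigma)$-dense in a ball about $p$ that does not depend on $\sigma$. Fix $\sigma$ small enough for Theorem 1 to apply to this ball. Then
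$$\|f'-f\|_{\Gamma_0}\le C\delta \tag{8}$$
for all $f'$ in the piece within some distance $\varepsilon$ of $f$. By (5), we may move the evaluation points to nearby rational points, at the cost of doubling $C$.

Finally, group the members of the piece by their list of rational evaluations and by an integer exceeding both $C$ and $1/\varepsilon$. There are countably many groups. By (8), the evaluation map is bi-Lipschitz on every subset of a group that has sufficiently small diameter. By separability, countably many such subsets cover the group. ∎

### 4.3 Estimating Inherent Uncertainty from Finite Data

Let the true densities satisfy $P_k=e^{f^\star_{j,k}}P_j$ on $\Gamma$, where $f^\star$ is measurable and has zero defect. Assume $P_1\ge c_0>0$ on $B$, and allow constants to depend on $c_0$. Otherwise $P_1$ is arbitrary, and it may vanish outside $B$. We observe $m$ independent samples from each class, with empirical measures $\hat P_k$.

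We measure model-form error by
$$\epsilon=\inf_{f\in\mathcal F_L}\|f-f^\star\|_\Gamma .$$
The approximating family need not be self-consistent. Apart from (1), each pair of classes may be approximated separately.

**Construction 1.** Take $h$ from Theorem 1, and take $\rho_1$ from Lemma 2 with $\Gamma_1=B$. Choose finitely many closed balls $B_i\subset B$, of diameter at most $\min(h/2,\rho_1)$, whose union is $h/2$-dense in $B$. Define
$$J(f)=\eta(f)+\max_{i,k}\Big|\int_{B_i}e^{f_{1,k}}\,d\hat P_1-\hat P_k(B_i)\Big| .$$
Let $\hat f\in\mathcal F_L$ minimize $J$ to within $m^{-1/2}$. Since $J$ depends continuously on $\eta(f)$ and $f|_B$, the choice can be made measurably from a fixed countable set.

**Theorem 3 (Rates).**

*I. If $K\ge3$, then*
$$\mathbb E\,\|\hat f-f^\star\|_{\Gamma_0}\le C\big(m^{-1/2}+\epsilon\big).$$
*The same bound holds for the expected supremum, over $r\in\Gamma_0$ and all $\chi$, of the error in the inherent uncertainty (2).*

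*II. Suppose some population as above has $f^\star\in\mathcal M_{L/2}$, with $P_1$ bounded and supported in $\Gamma_0$. Then, over populations with $f^\star\in\mathcal M_L$, every estimator has worst-case expected error in $\|\cdot\|_{\Gamma_0}$ at least $c\,m^{-1/2}$ when $K\ge3$, and at least $c\,m^{-1/3}$ when $K=2$. Here $c>0$ does not depend on $m$.*

*Proof.* I. Let $\varphi$ be admissible. The set $B_i\cap\{\varphi>t\}$ is empty, equal to $B_i$, or of the form $B_i\cap\{\pm F(\cdot,\theta)>0\}$. Indeed, if the leaf meets $B_i$, then $B_i$ lies in a cylinder from Lemma 2, where $\varphi-t$ and $F$ change sign across the same sheet.

These sets belong to a bounded subanalytic family, which has finite VC dimension [15]. The expected maximal deviation of $\hat P_1$ from $P_1$ over such a family is $O(m^{-1/2})$ [16]. Moreover,
$$\int_{B_i}e^{\varphi}\,d(\hat P_1-P_1)=\int_{-\infty}^Le^t\,(\hat P_1-P_1)\big(B_i\cap\{\varphi>t\}\big)\,dt .$$
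So the empirical expressions in $J$ differ from their population values
$$\Psi_{i,k}(f)=\int_{B_i}\big(e^{f_{1,k}}-e^{f^\star_{1,k}}\big)P_1\,dr$$
by at most a random amount $\Delta$, uniformly in $f$, where $\mathbb E\Delta=O(m^{-1/2})$.

Choose $f^\circ\in\mathcal F_L$ within $\epsilon+m^{-1/2}$ of $f^\star$, and put $\delta=\epsilon+m^{-1/2}+\Delta$. Then $J(f^\circ)=O(\delta)$, so $J(\hat f)=O(\delta)$. Both defects are therefore $O(\delta)$, and
$$\int_{B_i}\big(e^{\hat f_{1,k}}-e^{f^\circ_{1,k}}\big)P_1\,dr=\Psi_{i,k}(\hat f)-\Psi_{i,k}(f^\circ)=O(\delta).$$
By the mean value theorem for integrals, each $B_i$ contains a point where $|\hat f_{1,k}-f^\circ_{1,k}|=O(\delta)$. These points are $h$-dense. Theorem 1 gives $\|\hat f-f^\circ\|_{\Gamma_0}=O(\delta)$, and we take expectations.

II. We use Le Cam's two-point bound [17]. If two sampling distributions have $\chi^2$-divergence $O(1/m)$, then every estimator based on $m$ samples has, under one of them, expected error at least a constant times the distance between the targets. Keep $P_1$ fixed.

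For $K\ge3$, replace $f^\star_{1,k}$ by $(1+\tau)f^\star_{1,k}+c_k$, where $c_k=O(\tau)$ normalizes $P_k$. For small $\tau$, the resulting family lies in $\mathcal M_L$. The divergence is $O(\tau^2)$. The distance is at least $c\tau$, because $f^\star_{1,2}$ is not constant on $B$. Take $\tau\asymp m^{-1/2}$.

For $K=2$, let $t_0$ be a value of $f^\star=f^\star_{1,2}$ on $B$. Let $b$ be smooth and supported in $[-1,1]$, with $b(0)>0$ and slope at most $1/2$ in absolute value. Replace $f^\star$ by
$$f^\star+\tau\,b\big((f^\star-t_0)/\tau\big)+c_\tau ,$$
which has the same leaves. The set $\{|f^\star-t_0|\le\tau\}$ has probability $O(\tau)$. Hence the normalizing constant is $c_\tau=O(\tau^2)$, and the divergence is $O(\tau^3)$. For small $\tau$, the new function lies in $\mathcal M_L$, at distance at least $c\tau$ from $f^\star$. Take $\tau\asymp m^{-1/3}$. ∎

At the cost of a logarithm, Theorem 2 gives a bound with an explicit leading constant.

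**Corollary 1.** *Let $K\ge3$. Draw $m$ independent labeled samples from a population supported in $\Gamma_0$, with known prevalence. There is an estimator of the class probabilities given $r$ whose expected excess cross-entropy, for every $f^\star\in\mathcal M$, is at most*
$$\Big(\frac{KN^2}{2}+o(1)\Big)\frac{\log m}{m}.$$

*Proof.* We use the standard mixture argument [18]. The $\nu$th set in Theorem 2 has a $2^{-j}$-net with $O_\nu(2^{jKN^2})$ points. Define a prior $\pi$ by spreading mass proportional to $\nu^{-2}j^{-2}$ uniformly over this net.

If $\|f-f^\star\|_{\Gamma_0}\le\delta$, the two conditional label distributions have Kullback–Leibler divergence at most $\delta^2/2$. For any such atom $f$, the Bayes mixture has expected cumulative excess loss at most $\log(1/\pi(f))+m\delta^2/2$. With $\delta=2^{-j}\asymp m^{-1/2}$, this is $\frac12KN^2\log m+O(\log\log m)$. Average the $m$ successive predictive distributions and use convexity. ∎

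### 4.4 Determining When Training is (not) Self-Consistent

Call a family **trained** if, at every prevalence, its classifier for classes 1 and 2 minimizes the prevalence-weighted population 0–1 loss over $\mathcal H$. We ask nothing of the other pairs.

We interpret "almost every distribution" through a random perturbation, in the spirit of Ref. [19]. Let $P_1,P_2$ be densities supported in $\Gamma_0$, with $P_2\ge c_0$ on $B$. Let $g_1,g_2,\dots$ be smooth functions of integral zero, supported in $B$, whose span is dense among the functions of integral zero in $L^1(B)$. Scale them so that $\sum_i\sup|g_i|<c_0$; they may be as small as we like. With $\xi_i$ independent and uniform on $[-1,1]$, put
$$P_2^\xi=P_2+\sum_i\xi_ig_i .$$

**Theorem 4 (Generic Inconsistency).** *Let $K\ge3$. With probability one, no member of $\mathcal M$ is trained for $(P_1,P_2^\xi)$.*

*Proof.* Suppose $f$ is trained, and write $\varphi=f_{1,2}$. For $t_1<t_2$, compare the classifiers with thresholds $t_1$ and $t_2$ at each of the two corresponding prevalences. Leaves have measure zero, so for $V=\{t_1<\varphi\le t_2\}$ we obtain
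$$e^{t_1}P_1(V)\le P_2^\xi(V)\le e^{t_2}P_1(V).$$
Summing over fine partitions gives
$$\int\varphi^jP_2^\xi\,dr=\int\varphi^je^{\varphi}P_1\,dr,\qquad j=1,2,\dots \tag{9}$$

Fix $L$. By Theorem 1, the closure $\overline{\mathcal M}_L$ in $\|\cdot\|_{\Gamma_0}$ is compact and has Hausdorff dimension less than some integer $d$. For each of its members, $\varphi$ is nonconstant on $B$, by the lower bound on gradients. Hence $1,\varphi,\dots,\varphi^d$ are linearly independent on $B$. It follows that the matrix $\big[\int\varphi^jg_i\big]$, with $1\le j\le d$ and $i\ge1$, has rank $d$.

Choose $d$ columns forming an invertible matrix. That matrix stays invertible on a closed neighborhood of the given member. Condition on the remaining $\xi_i$. The first $d$ equations in (9) then express the $d$ chosen coefficients as a Lipschitz function of $f$. Its image has dimension less than $d$, so it has Lebesgue measure zero.

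The set of $\xi$ for which these equations have a solution in the neighborhood is compact, and by Fubini's theorem it has probability zero. Finitely many neighborhoods cover $\overline{\mathcal M}_L$. A union over integers $L$ completes the proof. ∎

## 5. Sharpness Through Examples

**Example 1 (Parallel lines).** Let $n=2$ and $K=3$. Let the pairs $(2,3)$, $(1,2)$ and $(1,3)$ use thresholds on $r_1$, $r_2$ and $r_1+r_2$, respectively, so that $N=1$. Differentiating the self-consistency relation gives $f_{2,3}=\lambda r_1+c_1$ and $f_{1,2}=\lambda r_2+c_2$. One temperature and two biases remain, in agreement with $KN^2=3$.

Now take $P_1$ uniform on a disk $\Gamma_0$, with $P_2\propto e^{r_2}$ and $P_3\propto e^{r_1+r_2}$ there. Perturb $P_2$ slightly in $C^1$ on an interior ball. The relevant ratios of marginal densities remain strictly increasing, and training thresholds these ratios. Each pair therefore keeps a valid probabilistic interpretation. By Theorem 4, the three pairs together almost surely have none.

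**Example 2 (All lines in the plane).** Here $N=2$. Choose a smooth cubic curve in the dual plane, and a small disk $\Gamma$ such that three distinct real lines of the cubic pass through each point of its closure. By Abel's theorem, the elliptic integrals attached to these three lines have constant sum [7,8]. They therefore define a self-consistent family.

The cubic has nine parameters. A temperature and two biases bring the total to $12=3\cdot2^2$, so Theorem 2 is sharp. Multinomial logistic regression has only six parameters here. The probability model contained in an architecture can thus be larger than its softmax model.

**Example 3 (Quadratic growth).** Let $X(s,t)$ be a polynomial map of the plane, of degree at most $d$, with coefficients close to those of the identity. On a disk, define $(f_{2,3},f_{1,2})=X^{-1}$, and let $f_{1,3}$ be their sum. Every leaf is a nearly straight curve with a polynomial parametrization of degree at most $d$. Such curves form a smooth hypothesis set with $N=2d+2$.

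The maps $X$ give a continuous, injective family of dimension $(d+1)(d+2)$. Hence $\dim\mathcal M\ge N(N+2)/4$, and the exponent in Theorem 2 cannot be lowered.

**Example 4 (Boundaries that do not cross).** Let $f_{1,k}=b_k(r_1)$, where the derivatives of the $b_k$ are positive and strictly increase with $k$. Define the other pairs by self-consistency. All boundaries are parallel hyperplanes, yet the $b_k$ range over an infinite-dimensional set. Condition (1) therefore cannot simply be dropped.

## 6. Discussion

### 6.1 Generative and Discriminative Learning

Reference [1] proposes that training a classifier is a form of regression on distributions. Theorems 2 and 3 say which form. With two classes it is nonparametric regression. With three or more classes and crossing boundaries, it is regression on at most $KN^2$ parameters. Only the density ratios are constrained, while the common factor $P_1$ remains free.

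Theorem 4 shows the price of this rigidity. Violations of the law of total probability are to be expected even with infinite data and exact optimization. The defect $\eta$, which can be computed without labels, is therefore more useful as a term in an uncertainty budget than as a pass–fail test. By Theorem 1, it propagates linearly.

### 6.2 Limitations and Open Directions

The constants in Theorems 1 and 3 come from compactness and are not explicit. They may be very large for big networks or for extrapolation far from the data. We also make no claim that Construction 1 can be computed efficiently.

The results do not cover networks with kinks, regions where a density ratio is zero or infinite, or neighborhoods of points where (1) fails. Theorem 4 concerns the 0–1 loss, and its analogue for cross-entropy remains open.

Finally, for three classes and even $N$, the largest possible dimension lies between $N(N+2)/4$ and $3N^2$. Determining it, and determining the dimension for specific architectures, would show exactly how much probabilistic information those architectures can hold.
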